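# Soft Capping Statistics as a Distinct Count: A Short Proof of Cohen's Sketching Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Distinct keys can be counted approximately by composable sketches of double-logarithmic size. Cohen (2016) extended this to every statistic $\sum_x f(w_x)$ of the key frequencies with $f$ in the soft capping span, which contains $w^p$ for $0<p<1$ and $\ln(1+w)$. Her proof combines three sketches and an adaptive cutoff. A later proof by Pettie and Wang goes through Lévy processes.

We give an elementary proof. Rounding one function down to an integer shows that any positive multiple of $f$ is within $1$ of an *unweighted* sum $\sum_j(1-e^{-wt_j})$. Independent coin flips then turn the statistic into one ordinary distinct count. We assume ideal hash functions and a known positive lower bound on element values. The sketch has normalized root mean squared error $\epsilon$ and is well concentrated. Its expected size on $n$ keys is $O(\epsilon^{-2}+\log\log n)$ bits when the total weight is at most $\mathrm{poly}(n)$ times the lower bound. Under the same assumptions, Cohen's additional 12% error for general concave nondecreasing $f$ can be lowered to any fixed $\eta>0$, at the cost of a size factor that depends only on $\eta$.

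## 1 Introduction

A data set $W$ is a finite multiset of elements $(x,v)$, each with a *key* $x$ and a *value* $v>0$. The *weight* $w_x$ of a key is the total value of its elements. We write $n=\mathsf{Distinct}(W)$ for the number of keys that occur and $\mathsf{Sum}(W)=\sum_x w_x$.

Sketches for $n$ go back to Flajolet and Martin [9]. LogLog [7] and HyperLogLog [8] achieve normalized root mean squared error (NRMSE) $\epsilon$ with $O(\epsilon^{-2})$ registers, which can be packed into an expected $O(\epsilon^{-2}+\log\log n)$ bits. These sketches are *composable*: however the elements are partitioned, the sketch of the whole can be computed from the sketches of the parts. As in [4, 8], hash functions are fully random, shared, and not charged to the sketch. Size means the number of bits kept between operations.

The *$f$-statistic* of the data is $f(W)=\sum_x f(w_x)$. Concave choices of $f$ damp the influence of frequent keys. The basic examples are the caps $\min\{w,T\}$ and the soft caps $T(1-e^{-w/T})$. The *soft capping span* consists of the finite-valued functions

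$$f(w)=\int_{(0,\infty)}(1-e^{-wt})\,\nu(dt), \tag{1}$$

where $\nu$ is a nonnegative measure.

The study of frequency statistics in small space was formalized by Alon, Matias, and Szegedy [1], and Indyk [11] gave linear sketches for low moments. Cohen [4] obtained double-logarithmic size for the whole span (1). She cuts the integral at a point $\tau$, estimates the lower part by an approximate sum, and estimates the upper part by a weighted "max-distinct" sketch. The right $\tau$ depends on the data, so a third structure holds keys aside until $\tau$ is known. Her framework has since been adapted to sampling [5] and, with polylogarithmic space, to resettable streams [6] and set streams [2].

The simplest earlier proof we know is due to Pettie and Wang [15, 16]. The Lévy–Khintchine theorem supplies a subordinator with Laplace exponent $f$. They hash each key to a copy of this process, and each element reports when the copy passes an exponential threshold. The resulting registers are distributed like those of Poissonized cardinality sketches, whose analyses are then invoked.

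We show that a fixed sequence of numbers can take the place of both the cutoff and the stochastic process.

### Contributions overview and organization

We prove the main result of [4] in the following explicit form.

**Theorem 1.1.** *Let $f\neq0$ be in the soft capping span, let $0<\epsilon\le1$, and let $v_0>0$. There is a composable sketch with the following guarantees on every nonempty data set $W$ whose values are at least $v_0$. Write $F=f(W)$ and $N=2+\mathsf{Sum}(W)/v_0$, and let $\hat F$ be the estimate.*

- *(a) $\mathsf E(\hat F-F)^2\le\epsilon^2F^2$.*
- *(b) $\Pr[\,|\hat F-F|\ge\delta F\,]\le4\exp(-\delta^2/(9\epsilon^2))$ for $0<\delta\le1$.*
- *(c) For each $b\ge0$, the size is $O(\epsilon^{-2}+\log\log N+b)$ bits with probability at least $1-2e^{-b}$. In particular, the expected size is $O(\epsilon^{-2}+\log\log N)$.*

*The implied constants are absolute.*

For $N=\mathrm{poly}(n)$ this is the bound $O(\epsilon^{-2}+\log\log n)$. Some dependence on the range is unavoidable, since even one key has $\Omega(\log N)$ well-separated possible values of $\sqrt{w_x}$. The size bounds in [4] also rely on a polynomial range and on offsets that are short in expectation. The bound $v_0$ may be very crude, because it affects the size only through $\log\log N$. Appendix B records a variant that needs no such bound.

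The reduction to distinct counting consists of Lemmas 2.1 and 3.1. It uses the inequality $z-1<\lfloor z\rfloor\le z$ and a Chernoff bound, and it does not depend on which distinct counter is used. To keep the proof self-contained, Section 3.2 analyzes a standard counter, and Section 3.3 adds up the errors. Section 4 treats all concave nondecreasing statistics. We do not revisit the multi-objective sketch, a separate and larger structure in [4].

## 2 Rounding the soft capping span

We write $\mathsf{Exp}[w]$ for the exponential distribution with rate $w$. For $f$ as in (1) and $y>0$, let

$$A(y)=\nu([y,\infty)).$$

This is finite, because $(1-e^{-y})A(y)\le f(1)$. As the tail of a measure, $A$ is therefore nonincreasing and left-continuous, and it tends to $0$ at infinity. For $r>0$, define the *points*

$$t_j=\sup\{y>0:\ rA(y)\ge j\},\qquad j=1,2,\dots, \tag{2}$$

where $\sup\emptyset=0$. Table 1 gives examples.

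**Lemma 2.1.** *For every $w>0$,*

$$rf(w)-1\ \le\ \sum_{j\ge1}(1-e^{-wt_j})\ \le\ rf(w).$$

*Proof.* For $y>0$ we have $y\le t_j$ exactly when $j\le rA(y)$. So exactly $\lfloor rA(y)\rfloor$ of the points are at least $y$. Let $Y\sim\mathsf{Exp}[w]$, so that $1-e^{-wt}=\Pr[Y\le t]$. Integrating this identity against $r\nu$, and summing it over the points, gives

$$rf(w)=\mathsf E\,[rA(Y)],\qquad \sum_j(1-e^{-wt_j})=\mathsf E\,\lfloor rA(Y)\rfloor .$$

Rounding down loses between $0$ and $1$. ∎

| $f(w)$ | $A(y)$ | $t_j$ |
|---|---|---|
| $T(1-e^{-w/T})$ | $T$ for $y\le1/T$, then $0$ | $1/T$ for $j\le rT$, then $0$ |
| $w^p$, $0<p<1$ | $y^{-p}/\Gamma(1-p)$ | $\big(r/(j\,\Gamma(1-p))\big)^{1/p}$ |
| $\sqrt w$ | $(\pi y)^{-1/2}$ | $r^2/(\pi j^2)$ |
| $\ln(1+w)$ | $\int_y^\infty e^{-t}\,dt/t$ | $A^{-1}(j/r)$ |

*Table 1: Points for some basic functions.*

The identity $f(w)=\mathsf E A(Y)$ also underlies Cohen's construction, which uses a truncation of $A(Y)$ as the value of an output element. The obstacle there is that $A(Y)$ can have infinite variance, as it does for $\sqrt w$. After rounding we have a sum of indicators, $\lfloor rA(Y)\rfloor=\sum_j\mathbf 1[Y\le t_j]$. In the next section we make these indicators independent. The mean is unchanged, and the variance becomes at most the mean.

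## 3 Distinct count measurements

Fix an integer $k\ge8$ and use the points (2) with $r=k/f(v_0)$. The function $f$ is nondecreasing and concave with $f(0)=0$, so $f(v_0)\le f(w)\le f(v_0)\,w/v_0$ for $w\ge v_0$. Summing over the keys gives

$$kn\le rF\le kN. \tag{3}$$

### 3.1 Element mapping

> **Algorithm 1: Sketching $f(W)$**
>
> *To process an element $(x,v)$:* independently for each $j\ge1$, with probability $1-e^{-vt_j}$, insert the output key $(x,j)$ into a distinct counter. Each element uses fresh coins.
>
> *To merge:* merge the counters.
>
> *To estimate:* return the counter's estimate divided by $r$.

By Lemma 2.1, an element produces at most $rf(v)$ output keys in expectation. Appendix A shows how to draw them without going through all $j$.

When all nonzero points coincide, this mapping is Cohen's point measurement [4]. For a single key it is the Poissonized infinite urn scheme of Karlin [12], where expressing the mean through the counting function of the $t_j$ is classical [10]. Our contribution is the choice (2), which makes one such scheme measure a prescribed $f$.

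**Lemma 3.1.** *Let $D$ be the number of distinct output keys and let $X=D/(rF)$. Then for $0<\delta\le1$,*

$$1-\tfrac1k\le\mathsf EX\le1,\qquad \mathrm{Var}\,X\le\tfrac1k,\qquad \Pr[\,|X-\mathsf EX|\ge\delta\,]\le2e^{-k\delta^2/3}.$$

*Proof.* The output key $(x,j)$ is absent with probability $\prod e^{-vt_j}=e^{-w_xt_j}$, where the product runs over the elements with key $x$. Different output keys depend on different coins. Hence $D$ is a sum of independent indicators, and Lemma 2.1 gives

$$rF-n\le\mathsf ED\le rF,\qquad \mathrm{Var}\,D\le\mathsf ED\le rF.$$

The Chernoff bound for a finite or countable sum of independent indicators states that $\Pr[|D-\mathsf ED|\ge\delta m]\le2e^{-\delta^2m/3}$ for every $m\ge\mathsf ED$. Take $m=rF$. All three claims now follow from $rF\ge kn\ge k$. ∎

This completes the reduction.

### 3.2 A distinct counter

The counter below is not new. It is LogLog [7] with exponential hash values [3] and random offsets [14], analyzed through the Gumbel distribution as by Łukasiewicz and Uznański [13].

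The hash supplies independent uniform offsets $u_1,\dots,u_k\in[0,1)$. Register $i$ is fed positive numbers $h$ and keeps the largest value of $\lfloor u_i-\ln h\rfloor$. Its content is thus

$$M_i=\lfloor u_i-\ln R_i\rfloor,$$

where $R_i$ is the least number fed to it. Sketches merge by coordinatewise maximum. We store $M_1$ in self-delimiting binary and the differences $M_{i+1}-M_i$ in signed unary. The estimate is

$$\hat\lambda=\exp\Big(\frac1k\sum_{i=1}^kM_i-\gamma\Big),$$

where $\gamma$ is Euler's constant. An empty sketch is marked by one bit and has estimate $0$.

To insert a key $z$, we feed each register $i$ an independent hash value $h_i(z)\sim\mathsf{Exp}[1]$. After $D\ge1$ distinct keys, the $R_i$ are independent $\mathsf{Exp}[D]$ variables.

**Lemma 3.2.** *Let $R_1,\dots,R_k\sim\mathsf{Exp}[\lambda]$ be independent of each other and of the offsets, and let $Q=\hat\lambda/\lambda$. Then for $0<\delta\le1$,*

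$$\mathsf E(Q-1)^2\le16/k,\qquad \Pr[\,|Q-1|\ge\delta\,]\le2e^{-k\delta^2/32}.$$

*For each $b\ge0$, the size is $O(k+\log(2+|\ln\lambda|)+b)$ with probability at least $1-e^{-b}$.*

*Proof.* Put $Z_i=M_i-\ln\lambda-\gamma$, so that $\ln Q$ is the average of the independent variables $Z_i$. Given $R_i$, the register $M_i$ has mean $-\ln R_i$ and lies in an interval of length one. Since $\mathsf E[-\ln(\lambda R_i)]=\gamma$, we get $\mathsf EZ_i=0$. Hoeffding's lemma gives $\mathsf E[e^{sM_i}\mid R_i]\le e^{s^2/8}R_i^{-s}$. Also $\mathsf E(\lambda R_i)^{-s}=\Gamma(1-s)$ for $s<1$. Hence for $|s|\le\frac12$,

$$\mathsf Ee^{sZ_i}\le e^{s^2/8}\,\Gamma(1-s)\,e^{-\gamma s}\le e^{2s^2}, \tag{4}$$

where we used $\ln\Gamma(1-s)-\gamma s=\sum_{m\ge2}\zeta(m)s^m/m\le\zeta(2)s^2$.

It follows that $\mathsf EQ^\theta\le e^{2\theta^2/k}$ for $|\theta|\le k/2$. Jensen's inequality gives $\mathsf EQ\ge1$, so $\mathsf E(Q-1)^2\le e^{8/k}-1\le16/k$. If $|Q-1|\ge\delta$ then $|\ln Q|\ge\delta/2$, and Markov's inequality with $\theta=\pm k\delta/8$ gives the tail bound.

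The encoding has $O(k+\log(2+|\ln\lambda|)+S)$ bits, where $S=\sum_i|Z_i|$. By (4), $\mathsf Ee^{S/2}\le(2\sqrt e)^k\le e^{3k/2}$. Therefore $\Pr[S\ge3k+2b]\le e^{-b}$. ∎

### 3.3 The approximate measurement

*Proof of Theorem 1.1.* Run Algorithm 1 with this counter and $k=\lceil32\epsilon^{-2}\rceil$. Elements are mapped separately and the counter is composable, so the sketch is composable. The coins are independent of the hash, so Lemma 3.2 applies conditionally on the coins, with $\lambda=D$. Setting $Q=1$ when $D=0$, we have $\hat F/F=XQ$.

(a) Lemma 3.1 gives $\mathsf EX^2\le9/8$ and $\mathsf E(X-1)^2\le2/k$. Therefore

$$\|XQ-1\|_2\le\|X(Q-1)\|_2+\|X-1\|_2\le\sqrt{18/k}+\sqrt{2/k}=\sqrt{32/k}\le\epsilon .$$

(b) It suffices to prove the bound $4e^{-k\delta^2/288}$. This exceeds $1$ when $\delta<6/k$, so assume $\delta\ge6/k$. If $|XQ-1|\ge\delta$, then $|Q-1|\ge\delta/3$ or $|X-1|\ge\delta/3$. The latter forces $|X-\mathsf EX|\ge\delta/6$. The two lemmas bound the total probability by $2e^{-k\delta^2/288}+2e^{-k\delta^2/108}$.

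(c) By (3), $\mathsf ED\le kN$, so $D\le kNe^b$ with probability at least $1-e^{-b}$. Substitute this into the size bound of Lemma 3.2. ∎

## 4 The hard capping span

A concave function such as $\min\{1,w\}$ need not lie in the soft capping span. We follow Cohen's plan [4] of approximating this one function by a signed combination of soft caps and then mixing over scales. She found a combination with error under 12% by numerical search. The Weierstrass theorem gives any desired error.

**Lemma 4.1.** *For every $\eta>0$ there are reals $c_1,\dots,c_d$ such that, for all $w>0$,*

$$\Big|\sum_{j=1}^dc_j(1-e^{-jw})-\min\{1,w\}\Big|\le\eta\min\{1,w\}.$$

*Proof.* The function $g(z)=\min\{1,-\ln z\}/(1-z)$ extends continuously to $[0,1]$. Choose a polynomial $q$ within $\eta$ of $g$ on this interval. The polynomial $(1-z)q(z)$ vanishes at $1$, so it has the form $\sum_jc_j(1-z^j)$. At $z=e^{-w}$ it differs from $\min\{1,w\}$ by at most $\eta(1-e^{-w})\le\eta\min\{1,w\}$. ∎

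**Theorem 4.2.** *For every $0<\eta<1$ there is a constant $C_\eta$ with the following property. Let $f\ne0$ be concave and nondecreasing on $[0,\infty)$ with $f(0)=0$. With $\epsilon$, $v_0$, $W$, $F$ and $N$ as in Theorem 1.1, there is a composable sketch of expected size $O(C_\eta^2\epsilon^{-2}+\log\log N)$ with NRMSE at most $\eta+\epsilon$. For $0<\delta\le1$ it satisfies*

$$\Pr[\,|\hat F-F|\ge(\eta+\delta)F\,]\le12\exp(-\delta^2/(9\epsilon^2)).$$

*Proof.* Rescale so that $v_0=1$, and replace $f$ on $[0,1]$ by its chord. This preserves concavity and $f(W)$. The right derivative of $f$ is now bounded, nonnegative and nonincreasing. Its value at $y$ can thus be written $a+\mu((y,\infty))$, with $a\ge0$ and $\mu$ a finite measure on $(0,\infty)$. Integrating gives

$$f(w)=aw+\int\min\{w,T\}\,\mu(dT).$$

Take the $c_j$ from Lemma 4.1, let $c_j^\pm=\max\{\pm c_j,0\}$ and $C_\eta=1+\sum_jj|c_j|$, and define

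$$f_\pm(w)=\int T\sum_jc_j^\pm(1-e^{-jw/T})\,\mu(dT).$$

Both functions are in the soft capping span. Lemma 4.1 and the inequality $1-e^{-jy}\le j\min\{1,y\}$ give

$$|aw+f_+(w)-f_-(w)-f(w)|\le\eta f(w),\qquad aw+f_+(w)+f_-(w)\le C_\eta f(w).$$

Theorem 1.1 applies to $f_+$ and $f_-$, and a zero function needs no sketch. Its conclusions also hold for $\mathsf{Sum}(W)$. Indeed, let each element $(x,v)$ feed a fresh $\mathsf{Exp}[v]$ draw to each register, and apply Lemma 3.2 with $\lambda=\mathsf{Sum}(W)$.

Sketch these three statistics with accuracy $\epsilon/C_\eta$, and return the resulting estimate of $a\,\mathsf{Sum}(W)+f_+(W)-f_-(W)$. The triangle inequality gives the NRMSE. A union bound over the three sketches, each at relative deviation $\delta/C_\eta$, gives the tail bound. ∎

## 5 Conclusion

When values are bounded below, every statistic in the soft capping span is approximately a scaled distinct count of a random set of output keys. The function $f$ enters only through the quantiles (2) of its measure, and all shared randomness stays inside the counter.

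Our theorems concern size and accuracy. As for processing cost, an element produces $O(\epsilon^{-2})$ output keys in expectation when all values equal $v_0$. In general this bound is multiplied by $f(v)/f(v_0)$, so the earlier constructions can be faster when values vary widely.

## Appendix A: Drawing the output keys

The points have a finite sum, because $t_j\le(1+t_1)(1-e^{-t_j})$ and Lemma 2.1 applies with $w=1$. Given their partial sums and total, an element $(x,v)$ can be processed by the usual skipping method. Start at $j=0$ and draw $y\sim\mathsf{Exp}[v]$. Move to the least $j'>j$ with $t_{j+1}+\dots+t_{j'}\ge y$, output $(x,j')$, and repeat from $j'$ with a new draw. Stop when no such $j'$ exists.

The indices $j+1,\dots,m$ are all skipped with probability $\prod_{i=j+1}^me^{-vt_i}$, exactly as in Algorithm 1. The procedure uses one draw per output key, plus one.

## Appendix B: Extension to an unknown range of values

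Theorem 1.1 does not rely on this appendix. If no bound $v_0$ is available, the fixed points can be replaced by random ones. This yields essentially the sketch of Pettie and Wang [16], with each subordinator replaced by the set of its jumps. As in their sketch, the hash supplies an infinite object for each key. We make no claim about running time.

**Proposition B.1.** *For $f\ne0$ in the soft capping span and nonempty data with arbitrary positive values, there is a composable sketch that satisfies (a) and (b) of Theorem 1.1 and has expected size $O(\epsilon^{-2}+\log(2+|\ln F|))$.*

*Proof.* For each key $x$ and register $i$, let the hash supply an independent Poisson process of pairs $(t,h)\in(0,\infty)^2$ with intensity $\nu(dt)\,dh$. An element $(x,v)$ selects each pair independently with probability $1-e^{-vt}$ and feeds the least selected $h$ to register $i$.

As in Lemma 3.1, each pair is selected at least once with probability $1-e^{-w_xt}$, independently of the other pairs. By Poisson thinning and (1), the number of selected pairs with $h\le y$, over all keys, is Poisson with mean $yF$. Thus $\Pr[R_i>y]=e^{-yF}$, independently for each $i$. Apply Lemma 3.2 with $\lambda=F$ and $k=\lceil32\epsilon^{-2}\rceil$. ∎
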